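# Mechanism Sparsity without Injective Decoders: Per-Frame, Filtering and Smoothing Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability theory of mechanism sparsity assumes that the learned decoder is injective, but the variational autoencoder that implements it imposes no such constraint. We ask how sparse an exactly fitting model can be once injectivity is dropped. The answer depends on what the encoder may look at. Consider a ground truth with $d\ge 2$ factors, temporal graph $G^z$, a compact action set and sufficient influence. The fewest temporal edges in an exact fit is $\|G^z\|_0$ if the encoder sees only the current frame, $d$ if it also sees the past, and $1$ if it also sees the future. In the first case the disentanglement guarantee survives, even when the latent dimension is overestimated. In the other two it is lost: the minimum is attained by one smooth, locally invertible decoder that can be chosen without knowing the dynamics.

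**Keywords:** causal representation learning, mechanism sparsity, identifiability, non-injective decoders, amortized inference

## 1 Introduction

Causal representation learning seeks the latent factors behind high-dimensional observations, together with the graph that relates them. Without further structure the factors are not identifiable (Hyvärinen and Pajunen, 1999). *Mechanism sparsity* (Lachapelle et al., 2022, 2026) supplies such structure: among the models that reproduce the data, choose one with the fewest edges. Under sufficient influence, this model has the true graph, and its representation is correct up to a graph preserving map.

That guarantee ranges over models with injective decoders. The estimator proposed with it uses an ordinary neural network as decoder. The estimator also has an encoder, which plays no part in the theory and was taken, for simplicity, to process one frame at a time. We ask:

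> *If the learned decoder need not be injective, how few edges does an exact fit require, and does the answer depend on the encoder?*

Table 1 gives the answer. The per-frame encoder can replace the injectivity assumption, while the more expressive encoders common in sequential autoencoders (Girin et al., 2021) cannot.

| Encoder | Fewest temporal edges | Fewest action edges | Decoder of a sparsest model |
|---|---|---|---|
| Per-frame (Thm. 1) | $\Vert G^z\Vert_0$ | $\Vert G^a\Vert_0$ | True one, up to a graph preserving map |
| Filtering (Thm. 2) | $d$ | $d_a$ | Can be chosen without knowing the dynamics |
| Smoothing (Thms. 3, 4) | $1$ | $d_a$ | Can be chosen without knowing the dynamics |

*Table 1: Exact minima under Assumptions 1 and 2, for every learned dimension $\hat d\ge d$. The last row assumes a compact action set.*

**Summary of contributions.**

1. For per-frame encoders, we extend the guarantee of Lachapelle et al. (2026) to non-injective decoders and overestimated latent dimension (Theorem 1).
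2. We construct one local diffeomorphism through which every transition model is reproduced exactly with $d$ temporal edges, or with one. Both counts are optimal for their encoder class (Theorems 2 and 3).
3. For Markov data, the one-edge model can be a homogeneous first-order Markov chain whose encoder looks only one frame ahead (Theorem 4).

**Overview.** Section 2 fixes the setting. Section 3 states, proves and illustrates Theorems 1–3. Section 4 treats Markov dynamics and Section 5 discusses related work. Technical lemmas are proved in Appendix A.

**Notation.** We write $z^{<t}=(z^1,\dots,z^{t-1})$ and $a^{<t}=(a^0,\dots,a^{t-1})$. For a binary matrix or vector $G$, $\mathbb R_G$ is the space of real arrays supported in $G$. An entry $G_{ij}=1$ is an edge from $j$ to $i$. Smooth means $C^\infty$.

## 2 Problem Setting, Non-Injective Decoders & Encoders

### 2.1 The Ground-Truth Model

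**Assumption 1 (Latent model).** We observe $x^t=f(z^t)$ for $t\le T$, where $z^t\in\mathbb R^d$, $d\geq2$, and $f$ is a diffeomorphism onto its image. Actions lie in a set $\mathcal A\subseteq\mathbb R^{d_a}$ that is finite or the closure of an open set; $d_a=0$ is allowed. The transition density is
$$p(z^t\mid z^{<t},a^{<t})=\prod_{i=1}^d p(z_i^t\mid z^{<t},a^{<t}).$$
Each factor is positive and $C^2$, and depends only on the histories of the parents of $i$ in $G=[G^z,G^a]$.

This is the noiseless model of Lachapelle et al. (2026), so $x^t$ and $z^t$ carry the same information. We omit observation noise because, with noise, even the ground truth generally has no exact per-frame posterior. The models constructed below remain observationally equivalent to the ground truth at any noise level.

Let $H^{t,\tau}$ be the matrix of mixed derivatives $\partial^2\log p(z^t\mid z^{<t},a^{<t})/\partial z^t_i\partial z^\tau_j$.

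**Assumption 2 (Sufficient influence).** We have $T\ge2$, and one of the following holds.

* **(N)** Every factor and every action coordinate has a child in $G$. For almost every $z$:
  * the matrices $H^{t,\tau}$, over all $\tau<t$, all actions and all histories with $z^t=z^\tau=z$, span $\mathbb R_{G^z}$;
  * for each $\ell$, the derivatives of $\nabla_{z^t}\log p$ in $a_\ell^\tau$, over all $\tau<t$, actions and histories with $z^t=z$, span $\mathbb R_{G^a_{\cdot\ell}}$. Differences replace derivatives when $\mathcal A$ is finite.
* **(G)** There are no actions, and $p(\cdot\mid z^{<t})=\mathcal N(\mu(z^{t-1}),\sigma^2I)$ for $t\ge2$. The Jacobians $D\mu(z)$ span $\mathbb R_{G^z}$, and one of them is invertible.

The span conditions are those of Lachapelle et al. (2026): their Assumptions 6–8 in case (N), and the Gaussian instance of their Assumption 11 in case (G).

### 2.2 Learned Models without Injectivity

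**Definition 1 (Learned model).** A learned model has latents $y^t\in\mathbb R^{\hat d}$, with $\hat d\ge d$, and a transition density $\hat p$ that satisfies the conditions of Assumption 1 for a graph $\hat G$. Its decoder is $\hat f=f\circ v$, where the *entanglement map* $v:\mathbb R^{\hat d}\to\mathbb R^d$ is $C^1$ and surjective, and $Dv$ has rank $d$ everywhere. The model *fits* if, for every action sequence, $(v(y^t))_{t\le T}$ has the law of $(z^t)_{t\le T}$.

The original theory is the case where $v$ is injective. Conditional independence, full support and smoothness of the learned mechanisms are all retained.

### 2.3 Three Kinds of Encoders

A variational autoencoder closes both its likelihood gap and its variational gap when the model fits and the encoder equals the model's posterior. Restricting the encoder therefore restricts the fitting models that can reach this optimum.

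**Definition 2 (Encoder classes).** For a fitting model, put $z^t=v(y^t)$ and consider the law of $y^{\le T}$ given $z^{\le T}$. The model is

* *per-frame* if there are kernels $q_t$ such that, for every action sequence, this law is $\prod_t q_t(dy^t\mid z^t)$;
* *filtering* if it is $\prod_t q_t(dy^t\mid y^{<t},z^{\le t},a^{<t})$;
* *smoothing* if no restriction is placed on it.

Each class contains the previous one. The encoder of Lachapelle et al. (2026, Section 5) has the per-frame form.

## 3 Sparsest Models without Injectivity

### 3.1 A First Insight: The Encoder Enters the Hessian Identity

Suppose $\hat d=d$ and the model is filtering. The probability of a state $z$ is shared among its preimages under $v$. If $q$ is the share of the preimage $y$, then
$$\log\hat p(y\mid\text{past})=\log p(v(y)\mid\text{past})+\log q(y\mid v(y),\text{past})+\log|\det Dv(y)|.$$
Sparsity arguments differentiate this identity once in $y$ and once in the past. If $v$ is injective, then $q=1$. If the encoder is per-frame, the $q$ term still disappears. Otherwise it can cancel dependencies present in $p$.

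We exploit this by letting one learned coordinate, the *hub* $h$, select a small cube in $\mathbb R^d$. The other coordinates are pure noise that places the state within the cube. All dependence on the past then passes through the hub.

### 3.2 Per-Frame Encoders Preserve Identifiability

Write $i\preceq j$ when $G^z_{i\cdot}\subseteq G^z_{j\cdot}$, $G^z_{\cdot i}\subseteq G^z_{\cdot j}$ and $G^a_{i\cdot}\subseteq G^a_{j\cdot}$. Call $c:\mathbb R^d\to\mathbb R^d$ *graph preserving* if each $c_i$ depends only on coordinates $j\succeq i$. By Proposition 3 of Lachapelle et al. (2026), this is the condition in their $(a,z)$-consistency. Their graphical criterion says that $\preceq$ is equality.

**Theorem 1 (Disentanglement with a per-frame encoder).** *Under Assumptions 1 and 2, the graph of every per-frame model contains a copy of $G$. Suppose further that $\|\hat G\|_0\le\|G\|_0$. Then there is an injection $\pi:\{1,\dots,d\}\to\{1,\dots,\hat d\}$ such that:*

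1. *$\hat G$ is the image of $G$ under $\pi$, together with $\hat d-d$ isolated latents;*
2. *$v(y)=c(y_{\pi(1)},\dots,y_{\pi(d)})$, where $c$ is a graph preserving, surjective local diffeomorphism.*

*If the graphical criterion holds, $c$ is an element-wise diffeomorphism.*

Thus the sparsity constraint disconnects the surplus latents from both the dynamics and the decoder.

### 3.3 Filtering Encoders Need Only $d$ Temporal Edges

From now on write $y=(h,u)\in\mathbb R\times\mathbb R^{d-1}$. Lemma 2 below gives a smooth, surjective local diffeomorphism $v_\star:\mathbb R^d\to\mathbb R^d$ that depends only on $d$.

**Theorem 2 (Collapse to a star).** *Under Assumption 1, there is a filtering model with entanglement map $v_\star$ and smooth mechanisms in which the $u^t$ are i.i.d. standard Gaussian. Its graph has $d$ temporal edges and $d_a$ action edges, all pointing to the hub. Under Assumption 2, no filtering model has fewer edges of either kind.*

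### 3.4 Smoothing Encoders Need Only One Temporal Edge

**Theorem 3 (Collapse to a self-loop).** *Under Assumption 1 with $\mathcal A$ compact, there is a fitting model with entanglement map $v_\star$ and smooth mechanisms whose only temporal edge is the self-loop of the hub. Its $d_a$ action edges point to the hub. Under Assumption 2, no fitting model has fewer edges of either kind.*

Both constructions have $\hat d=d$. For larger $\hat d$, append isolated latents that the decoder ignores. Doing the same to the ground truth attains the first row of Table 1.

**Remark 1 (One decoder is optimal for all ground truths).** The constructions use only that $p$ is positive and continuous, and both properties survive a change of coordinates. So let $f_0$ be any diffeomorphism from $\mathbb R^d$ onto the data manifold. The decoder $f_0\circ v_\star$ attains the counts in the last two rows of Table 1 for every ground truth on that manifold.

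**Remark 2 (Knowing the graph does not help).** Suppose there are no actions and $G^z$ has a self-loop. After relabelling, the model of Theorem 3 follows $G^z$ itself. Hence neither another monotone graph penalty nor knowledge of the true graph restores identifiability for smoothing encoders.

### 3.5 Proofs of Theorems 1, 2 & 3

We first state four lemmas, proved in Appendix A.

**Lemma 1 (What an exact encoder implies).** *In a filtering model, for every history, $v$ maps $\hat p(\cdot\mid y^{<t},a^{<t})$ to $p(\cdot\mid v(y^{<t}),a^{<t})$. In a per-frame model there are also positive functions $r_t$ with*
$$\hat p(y\mid y^{<t},a^{<t})=p(v(y)\mid v(y^{<t}),a^{<t})\,r_t(y).\tag{1}$$

Let $\varphi$ be the density of the hyperbolic tangent of a standard Gaussian. It is smooth on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. A *bump* on $\mathbb R^m$ is a density
$$b_{c,r}(x)=\prod_{i=1}^m r^{-1}\varphi\big((x_i-c_i)/r\big),\qquad c\in\mathbb Q^m,\ r\in\mathbb Q_{>0}.$$
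For $j\in\mathbb Z$, put $\chi_j(h)=\varphi(h-j)$. The supports of the $\chi_j$ are locally finite, and at every $h$ some $\chi_j$ is positive. So any mixture of all the $\chi_j$ with positive weights is a smooth positive density.

**Lemma 2 (A decoder that visits every cube).** *For $d\geq 2$ there is a smooth, surjective local diffeomorphism $v_\star$ of $\mathbb R^d$ with the following properties.*

1. *If $h\sim\chi_j$ and $u\sim\mathcal N(0,I)$ are independent, then $v_\star(h,u)$ has a continuous, compactly supported density $\beta_j$.*
2. *Every bump on $\mathbb R^d$ equals $\beta_{4n}$ for infinitely many $n\ge1$, and each such $\beta_{4n}$ is a bump.*
3. *If, given $(h,u)$, a further vector $z'$ has a density $\kappa_h(z')$ that is continuous in $(h,z')$, then $(v_\star(h,u),z')$ has a continuous density.*

**Lemma 3 (Positive expansions).** *Let $\Xi\subseteq\mathbb R^e$ be closed and let $\psi:\mathbb R^m\to(0,\infty)$. Let $(k_j)$ be a countable family of continuous densities on $\mathbb R^m$. Let $F(x,\xi)$ be continuous on $\mathbb R^m\times\Xi$ and a density in $x$. Assume that:*

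* *(i) each $k_j/\psi$ is bounded;*
* *(ii) for each bump $b$ and each $\eta>0$, infinitely many $j$ satisfy $|k_j-b|\le\eta\psi$;*
* *(iii) $F/\psi$ is bounded away from zero on $\mathbb R^m\times K$ for every compact $K\subseteq\Xi$.*

*Then $F(x,\xi)=\sum_jw_j(\xi)k_j(x)$, where the $w_j$ are smooth and positive and sum to one on $\Xi$.*

To verify (iii), we use an elementary bound. Any positive continuous function $F(x,\xi)$ on a closed subset of a Euclidean space satisfies
$$F(x,\xi)\ge\omega(\max(|x|,|\xi|))\ge\omega(|x|)\,\omega(|\xi|)\tag{2}$$
for some continuous nonincreasing $\omega$ with $0<\omega(s)\le e^{-s}$. Indeed, $F$ has a positive minimum on each compact set. The same holds with more than two arguments.

A *causal law* is a sequence of continuous nonnegative functions $Q_t(z^{\le t}\mid a^{<t})$, $t\le T$, with $Q_0=1$ and $\int Q_t\,dz^t=Q_{t-1}$. *Causal weights* are nonnegative numbers $W_t(j^{\le t}\mid a^{<t})$, smooth in the actions, with $W_0=1$ and $\sum_{j^t}W_t=W_{t-1}$. They define
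$$Q^W_t(z^{\le t}\mid a^{<t})=\sum_{j^{\le t}}W_t(j^{\le t}\mid a^{<t})\prod_{s\le t}\beta_{j^s}(z^s).$$

**Lemma 4 (Causal minorants).** *Let $\mathcal A$ be compact. There is a constant $C=C(d,T)$ with the following property. For every positive causal law $Q$ and every $n$, there are causal weights $W$, supported on finitely many labels, all greater than $n$, such that $Q_T^W\le CQ_T$.*

#### Proof of Theorem 1

*Step 1: support inclusions.* We show that, for all $y$,
$$Dv(y)^\top\mathbb R_{G^z}Dv(y)\subseteq\mathbb R_{\hat G^z},\qquad Dv(y)^\top\mathbb R_{G^a}\subseteq\mathbb R_{\hat G^a}.\tag{3}$$
Take logarithms in (1) and differentiate in $y^\tau$, then in $y$. This gives
$$\hat H^{t,\tau}=Dv(y)^\top H^{t,\tau}Dv(y^\tau).\tag{4}$$
By conditional independence, $\hat H^{t,\tau}\in\mathbb R_{\hat G^z}$.

In case (N), take $y$ such that the span conditions hold at $v(y)$. Since $v$ is surjective, every history with $z^\tau=v(y)$ lifts to one with $y^\tau=y$. So (4) gives the first inclusion. Varying $a^\tau_\ell$ in place of $y^\tau$ gives the second, column by column. These points $y$ are dense because $v$ is open, and continuity extends (3) to all $y$.

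In case (G), take the logarithmic ratio of (1) at two previous states $y',y''$. It shows that
$$\langle\mu(v(y'))-\mu(v(y'')),\,v(y)\rangle$$
is a sum of functions of single coordinates $y_k$. The differences of $\mu$ span $\mathbb R^d$, so $v(y)=\sum_kg_k(y_k)$ for some $C^1$ curves $g_k$.

Under $\hat p(\cdot\mid y')$ these summands are independent, and their sum is Gaussian by Lemma 1. Cramér's theorem (1936) states that independent summands of a Gaussian vector are Gaussian, possibly degenerate. A $C^1$ curve cannot carry a Gaussian law of rank at least two. By continuity and full support,
$$g_k(y_k)=g_k(0)+\lambda_k(y_k)\,m_k,$$
where either $m_k=0$ or $\lambda_k(y_k)$ is a nondegenerate Gaussian variable. In the latter case $\lambda_k$ is constant on no interval, so $\lambda_k'\ne0$ on a dense set.

If $\hat G^z_{kl}=0$, then (4) and continuity give $m_k^\top D\mu(z)m_l=0$ for all $z$. Hence $m_k^\top\mathbb R_{G^z}m_l=0$, which proves (3).

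*Step 2: counting edges.* Call an injection $\pi$ a *matching at $y$* if $Dv(y)_{i,\pi(i)}\ne0$ for all $i$. One exists because $Dv(y)$ has rank $d$. Applying (3) to elementary matrices shows that $\pi$ maps every edge of $G$ to an edge of $\hat G$. This proves the first claim.

Now assume $\|\hat G\|_0\le\|G\|_0$. Then $\hat G$ has no other edges. The image of $\pi$ is therefore the set $P$ of non-isolated learned latents, which does not depend on $y$. If $Dv(y)_{ik}\neq0$, apply (3) to an edge incident to $i$ to see that $k\in P$. Thus $v$ depends only on $y_P$.

*Step 3: the entanglement pattern.* Suppose $Dv(y)_{i,\pi(j)}\ne0$. If $G^z_{il}=1$, then (3) gives $\hat G^z_{\pi(j),\pi(l)}=1$, so $G^z_{jl}=1$. The same argument applies to children and to action parents. Hence $Dv(y)$ is supported in
$$S_\pi=\{(i,\pi(j)):i\preceq j\}.$$

If $\pi'$ is another matching at $y$, then $i\preceq\pi^{-1}\pi'(i)$ for every $i$. Following the cycles of this permutation gives the reverse relation as well, so $S_{\pi'}=S_\pi$. A matching at $y$ remains a matching nearby. Hence $S_\pi$ is locally constant in $y$, and so constant on $\mathbb R^{\hat d}$.

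Fix one matching $\pi$ and write $v(y)=c(y_{\pi(1)},\dots,y_{\pi(d)})$. Then $c$ is graph preserving and surjective, with invertible Jacobian. If $\preceq$ is equality, each $c_i$ is a surjective function of one variable with nonvanishing derivative, and so a diffeomorphism. ∎

#### Proof of Theorem 2

*Construction.* For each $t$, apply Lemma 3 with $k_j=\beta_j$, $\xi=(z^{<t},a^{<t})$, $F=p$ and $\psi=\omega(|\cdot|)$ from (2). This gives $p(z\mid\xi)=\sum_jw_j(\xi)\beta_j(z)$. Define
$$\hat p(h,u\mid y^{<t},a^{<t})=\Big(\sum_jw_j\big(v_\star(y^{<t}),a^{<t}\big)\chi_j(h)\Big)\,\mathcal N(u;0,I).$$
This density is smooth, positive and factorized, and only $h$ has parents. The map $v_\star$ sends it to $p(\cdot\mid v_\star(y^{<t}),a^{<t})$, so the model fits by induction on $t$.

The density depends on the past only through $\xi$. Disintegrating it along $v_\star$ gives a kernel $q_t(dy^t\mid z^{\le t},a^{<t})$. The joint law of $(z^{\le T},y^{\le T})$ is then $\prod_tp(dz^t\mid z^{<t},a^{<t})\,q_t$, so the model is filtering.

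*Optimality.* In any filtering model, let $k$ be a learned latent with no child. By Lemma 1, $p(z\mid v(y^{<t}),a^{<t})$ does not depend on $y_k^\tau$. Hence
$$H^{t,\tau}\,Dv(y^\tau)e_k=0.$$
In case (N), fix $y$ such that the span condition holds at $v(y)$. Then $\mathbb R_{G^z}Dv(y)e_k=0$. Every true factor has a child, so $Dv(y)e_k=0$. In case (G), the same conclusion holds at any $y$ where $D\mu(v(y))$ is invertible. Since $Dv(y)$ has rank $d$, at least $d$ learned latents have a child.

Finally, suppose an action coordinate has no child in some fitting model. Then changing it leaves the law of $z^{\le T}$ unchanged, contrary to (N). So every fitting model has at least $d_a$ action edges. ∎

#### Proof of Theorem 3

*Construction.* Let $Q^{(0)}$ be the causal law of the ground truth. By (2) and compactness of $\mathcal A$, there is a positive $\omega$ with $Q_T^{(0)}\ge\prod_t\omega(|z^t|)$. Choose positive numbers $\epsilon_j$ with
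$$\sum_j\epsilon_j=1,\qquad \sum_j\epsilon_j\sup_z\frac{\beta_j(z)}{\omega(|z|)}<\infty.$$
The weights $W^{(0)}_t=\prod_{s\le t}\epsilon_{j^s}$ define a causal law with $Q_T^{W^{(0)}}\le C_0Q^{(0)}_T$ for some $C_0$.

We continue by induction. Given $Q^{W^{(n)}}_T\le C_nQ_T^{(n)}$, put $\delta_n=1/(2C_n)$ and define $Q^{(n+1)}$ by
$$Q^{(n)}=\delta_nQ^{W^{(n)}}+(1-\delta_n)Q^{(n+1)}.$$
Integrating the inequality shows that it holds at every $t\le T$, so $Q^{(n+1)}$ is a positive causal law. Lemma 4 supplies $W^{(n+1)}$, with labels greater than $n+1$ and with $C_{n+1}=C$.

The mass of the remainder tends to zero geometrically. Thus $Q^{(0)}_T$ and $Q^W_T$ define the same measure, where
$$W=\sum_{n\ge0}\delta_n\prod_{m<n}(1-\delta_m)\;W^{(n)}.$$
At any nonempty label sequence, only finitely many terms are nonzero, and the first is positive. So $W$ consists of positive causal weights. Set
$$\Pi_t(h^{\le t}\mid a^{<t})=\sum_{j^{\le t}}W_t(j^{\le t}\mid a^{<t})\prod_{s\le t}\chi_{j^s}(h^s),\qquad \hat p(h^t\mid h^{<t},a^{<t})=\frac{\Pi_t}{\Pi_{t-1}}.$$
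The sums are locally finite, so this is a smooth positive conditional density. Let the $u^t$ be independent standard Gaussians. Then $(v_\star(h^t,u^t))_{t\le T}$ has law $Q^W_T$, so the model fits.

*Optimality.* Without temporal edges, the frames are independent given the actions. Then every $H^{t,\tau}$ vanishes, contrary to Assumption 2. Action edges were counted in the previous proof. ∎

### 3.6 Examples

**Example 1 (Triangular dynamics).** Take Gaussian transitions with
$$\mu_i(z)=z_i+\sum_{j\le i}\frac{z_j^{\,i-j+2}}{i-j+2}.$$
For $d=3$ this is the Markovian tree–robot–ball example of Lachapelle et al. (2026). The lower triangular entries of $D\mu$ are linearly independent functions and $D\mu(0)=I$, so (G) holds. The graphical criterion holds too. For $d=10$, the three encoder classes need exactly $55$, $10$ and $1$ edges. Only the per-frame minimizers are disentangled.

**Example 2 (Interventions without time).** The construction in Theorem 2 also applies when $T=1$. Its encoder is $q(dy\mid x,a)$, which has the same inputs as that of Khemakhem et al. (2020). Every family of multi-target interventions is then reproduced exactly by single-target interventions on one hub.

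**Example 3 (Compactness cannot be dropped in Theorem 3).** Let $\mathcal A=\mathbb R$, $z^1\sim\mathcal N(0,I)$ and $z^2\sim\mathcal N(a^1z^1,I)$. In a fitting model, let $P$ be the set of latents with a child. Obtain $\tilde y^1$ from $y^1$ by resampling the coordinates outside $P$.

Then $(\tilde y^1,y^2)$ and $(y^1,y^2)$ have the same law. So $v(y^1)$ and $v(\tilde y^1)$ are both within $\sqrt d/|a^1|$ of $v(y^2)/a^1$ in $L^2$. Their joint law does not depend on $a^1$, so they are equal almost surely. By continuity, $v$ depends only on $y_P$, which forces $|P|\ge d$. Here even a smoothing model needs $d$ temporal edges.

## 4 The Markov Case: One Frame of Lookahead Suffices

An edge in $\hat G^z$ gives access to the whole history of a parent, and the hub of Theorem 3 uses this memory. For Markov data it is not needed.

**Theorem 4 (A first-order model with one edge).** *Let $(z^t)_{t\ge1}$ be a Markov chain on $\mathbb R^d$, $d\ge2$, with positive continuous initial density $p_1$ and transition density $p$. There is a homogeneous Markov chain $(h^t)$ on $\mathbb R$, with smooth positive initial and transition densities, such that*
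$$\big(v_\star(h^t,u^t)\big)_{t\ge1}\ \overset{\text{law}}{=}\ (z^t)_{t\ge1},$$
*where the $u^t$ are independent standard Gaussians. In this model, $y^{\le t}$ is independent of $z^{>t+1}$ given $z^{\le t+1}$.*

**Proof.** We let each hub value carry a forecast $\kappa_h$ of the next frame. By (2), there is a positive continuous density $g$ such that, for some $\epsilon>0$,
$$p_1\ge\epsilon g,\qquad p(z'\mid z)\ge\epsilon\,g(z)g(z').$$

Write $\beta_{4n}=b_{c_n,r_n}$. Choose $c'_n\in\mathbb Q^d$ so that every rational triple $(c,c',r)$ with $r>0$ occurs infinitely often as $(c_n,c_n',r_n)$. Put
$$\kappa_h=(1-\tfrac1n)\,b_{c_n',r_n}+\tfrac1n\,g\qquad\text{for }|h-4n|\le1.$$
Interpolate linearly between these intervals, and let $\kappa_h=g$ for $h\le3$. For $h$ in a compact set, $\kappa_h/g$ is bounded above and away from zero.

Draw $h\sim\chi_j$, $u\sim\mathcal N(0,I)$ and $z'\sim\kappa_h$. Let $k_j$ be the density of $(v_\star(h,u),z')$, which is continuous by Lemma 2. We apply Lemma 3 on $\mathbb R^{2d}$ with $\psi(z,z')=g(z)^2g(z')$.

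* Condition (i) holds because $k_j$ is at most a constant times $\beta_j(z)g(z')$, and $\beta_j$ has compact support.
* Condition (ii) holds because $k_{4n}-b_{(c_n,c_n'),r_n}=\frac1n\,b_{c_n,r_n}(z)\,\big(g-b_{c'_n,r_n}\big)(z')$.
* Condition (iii) holds for $\kappa_h(z)p(z'\mid z)$, with parameter $\xi=h$, and for $p_1(z)p(z'\mid z)$.

We obtain positive weights, smooth in $h$, with
$$\kappa_h(z)p(z'\mid z)=\sum_jw_j(h)k_j(z,z'),\qquad p_1(z)p(z'\mid z)=\sum_jw_j^0k_j(z,z').\tag{5}$$
Let the hub have initial density $\sum_jw_j^0\chi_j$ and transition density $\sum_jw_j(h)\chi_j(h')$.

Put $z^t=v_\star(h^t,u^t)$, and draw an auxiliary $\zeta^{t+1}\sim\kappa_{h^t}$ with fresh randomness. We claim that $(z^1,\dots,z^t,\zeta^{t+1})$ has the law of the first $t+1$ states of the true chain. For $t=1$ this is the second identity in (5). By the first identity, given $y^{\le t}$, the pair $(z^{t+1},\zeta^{t+2})$ is distributed as $\zeta^{t+1}$ followed by one true transition. The claim follows by induction.

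The same induction, started from $h^t$, shows that given $y^{\le t}$ the future frames form the true chain with initial density $\kappa_{h^t}$. This gives the conditional independence. ∎

## 5 Related Work

**Mechanism sparsity.** The closest work is Lachapelle et al. (2022, 2026). Theorem 1 adapts their Hessian identity and their matching and connectedness arguments to rectangular Jacobians. Its new ingredient is that an exact per-frame encoder supplies this identity without injectivity. Later work treats instantaneous effects (Li et al., 2024), hidden regimes (Song et al., 2024) and state-dependent graphs (Baumgartner et al., 2026). To our knowledge, these results all compare invertible representations, and the minima in Table 1 have not been determined before.

**Weakening invertibility.** Sorrenson et al. (2020) allow an unknown number of informative latents inside an invertible flow. Chen et al. (2024) consider a non-invertible true decoder whose latents can be recovered from temporal context. Matthes et al. (2025) allow learned decoders that are covering maps, under assumptions on the decoder's derivatives. Our map $v_\star$ is a local diffeomorphism but not a covering.

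**The role of the encoder.** Rolínek et al. (2019) and Reizinger et al. (2022) showed that a diagonal posterior covariance favours decoders with orthogonal Jacobian columns. Bayer et al. (2021) showed that withholding future frames from a sequential encoder can compromise the learned model. Here the encoder's inputs determine whether sparsity identifies the factors, even though every model compared has zero variational gap.

**Ideas used in the constructions.** Making variables independent given a common label goes back to Wyner (1975). Li and El Gamal (2017) achieve it exactly for continuous variables by decomposing a density into dyadic cubes. Dinh et al. (2019) use the branches of a folded map as mixture labels. Identity (5) is an intertwining relation in the spirit of Rogers and Pitman (1981). We add what the model class requires: smooth positive mechanisms, causality in the actions, and a fixed locally invertible decoder with no extra latent dimension.

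## 6 Conclusion

Once the learned decoder may be non-injective, the sparsest exact model has $\|G^z\|_0$, $d$ or $1$ temporal edges, according to whether its encoder sees the present, also the past, or also the future. A per-frame encoder is therefore a substantive identifiability assumption. Replacing it with a recurrent one requires some other restriction on the model.

Our results concern exact fits in the nonparametric class. The map $v_\star$ has infinite fibres, and the hub's mechanism is an infinite mixture. We have not determined the minima for finite-to-one decoders or for learners restricted to Gaussian mechanisms, and we make no claim about which solutions gradient descent finds.

## Appendix A: Technical Lemmas

### A.1 Proof of Lemma 1

The joint law of $(z^{\le T},y^{\le T})$ is $\prod_tp(dz^t\mid z^{<t},a^{<t})\,q_t$. Integrating out later times shows that $p\,q_t$ is the conditional law of $(z^t,y^t)$ given the earlier variables. Since $z^s=v(y^s)$ almost surely, the first claim holds for almost every $y^{<t}$. By Scheffé's lemma both laws are continuous in $y^{<t}$ in total variation, so the claim holds everywhere.

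In the per-frame case, $q_t(\cdot\mid z)$ is carried by $v^{-1}(z)$ for almost every $z$. With $R=\int q_t(\cdot\mid z)\,dz$, we get
$$\hat p(y\mid y^{<t},a^{<t})\,dy=p(v(y)\mid v(y^{<t}),a^{<t})\,R(dy)$$
for all actions and almost every $y^{<t}$. The ratio of the two densities is thus a continuous density of the fixed measure $R$. It is the same function for all these histories, and by continuity for every history. ∎

### A.2 Proof of Lemma 2

List the pairs $(c_n,r_n)\in\mathbb Q^d\times\mathbb Q_{>0}$, $n\ge1$, with each pair repeated infinitely often. Choose a smooth curve $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma'\ne0$ and
$$\gamma(h)=c_n+r_n(h-4n)e_1\qquad\text{for }|h-4n|\le\tfrac32.$$
Successive segments can be joined by such a curve because $d\ge2$ and self-intersections are allowed.

Choose a smooth orthonormal frame $N(h)\in\mathbb R^{d\times(d-1)}$ of $\gamma'(h)^\perp$ that equals $(e_2,\dots,e_d)$ on these segments. This is possible because $SO(d-1)$ is connected. Choose a smooth $\rho>0$ with $\rho=r_n$ on $|h-4n|\le1$ and $\sqrt d\,\rho\,\|N'\|<|\gamma'|$ everywhere. These requirements are compatible because $N'=0$ on the longer segments. Define
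$$\Theta(h,s)=\gamma(h)+\rho(h)N(h)s,\qquad v_\star(h,u)=\Theta(h,\tanh u),$$
with $\tanh$ applied coordinate-wise.

The columns of $\partial_s\Theta$ span $\gamma'^\perp$. For $s\in[-1,1]^{d-1}$,
$$\langle\gamma',\partial_h\Theta\rangle=|\gamma'|^2+\rho\langle\gamma',N's\rangle>0.$$
So $\Theta$ is a local diffeomorphism near $\mathbb R\times[-1,1]^{d-1}$. On $|h-4n|\le1$ we have $\Theta(h,s)=c_n+r_n(h-4n,s)$. This gives $\beta_{4n}=b_{c_n,r_n}$ for all $n\geq 1$, and hence property 2 and surjectivity.

When $h\sim\chi_j$, the pair $(h,\tanh u)$ has a continuous, compactly supported density. Split it by a finite partition of unity into pieces supported where $\Theta$ is injective. The change-of-variables formula on each piece gives properties 1 and 3. ∎

### A.3 Proof of Lemma 3

Enumerate the family as $k_1,k_2,\dots$. The periodic function $\sum_{\nu\in\mathbb Z^{m+e}}\prod_i\varphi(s_i-\nu_i)$ lies between constants $0<\alpha\le\alpha'$. Put $\delta=\alpha/(8\alpha')$. Starting from $F_0=F$, we construct continuous remainders $F_n$ that satisfy (iii).

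At stage $n$, let $K_n$ be the part of $\mathbb R^m\times\Xi$ in the closed ball of radius $n$. For rational $r>0$, consider the finitely many closed cubes $B$ of half-width $r$, centred on $r\mathbb Z^{m+e}$, that meet $K_n$. For a cube with centre $c$, put $\theta_B(s)=\prod_i\varphi((s_i-c_i)/r)$. Let $\lambda_B$ be the minimum of $F_{n-1}$ on $B\cap(\mathbb R^m\times\Xi)$.

For small $r$, uniform continuity gives $\lambda_B\ge F_{n-1}/2$ on each of these sets. So $S=(2\alpha')^{-1}\sum_B\lambda_B\theta_B$ satisfies
$$S\le F_{n-1}/2\ \text{ everywhere},\qquad S\ge2\delta F_{n-1}\ \text{ on }K_n.$$

Each term of $S$ is a bump in $x$ times a smooth, nonnegative, compactly supported function of $\xi$. By (ii) and (iii), we can replace each bump by some $k_j$ with $j>n$ so that the resulting sum $S'$ satisfies $|S'-S|\le\delta F_{n-1}$. By (i) and (iii), there is a smooth positive $\epsilon_n(\xi)$ with $\epsilon_nk_n\le F_{n-1}/8$. Set
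$$F_n=F_{n-1}-S'-\epsilon_nk_n.$$
Then $F_{n-1}/4\le F_n\le F_{n-1}$, so (iii) persists. Also $F_n\le(1-\delta)F_{n-1}$ on $K_n$, so $F_n\to0$ pointwise.

Each $k_j$ is used only at stages $n\le j$, and at stage $j$ it receives a positive coefficient. Its total coefficient $w_j$ is therefore smooth and positive. Integrating the expansion in $x$ gives $\sum_jw_j=1$. ∎

### A.4 Proof of Lemma 4

Let $R_t=Q_t/Q_{t-1}$, a positive continuous conditional density, and use sup-norm distances. Choose compact cubes $K_1,\dots,K_T$ successively so that $\int_{K_t}R_t\,dz^t\ge\frac12$ for all actions, whenever each $z^s$ with $s<t$ is within distance $2$ of $K_s$. This is possible by Dini's theorem, since the conditioning variables range over a compact set.

For rational $r\in(0,1)$, let $\Gamma_t$ be the points of $r\mathbb Z^d$ within distance $r$ of $K_t$. Take $r$ so small that $R_t$ changes by a factor of at most $2$, uniformly in the actions, when its state arguments move by at most $r$ from $\Gamma_1\times\dots\times\Gamma_t$. Then, for grid histories $c^{<t}$,
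$$r^d\sum_{c\in\Gamma_t}R_t(c\mid c^{<t},a^{<t})\ge\tfrac14.$$

Approximate each of these finitely many functions of the actions, within a factor of $2$, by a smooth positive function. Normalizing over $c\in\Gamma_t$ gives smooth probabilities
$$w_t(c\mid c^{<t},a^{<t})\le16\,r^dR_t(c\mid c^{<t},a^{<t}).$$
By Lemma 2, each grid point $c$ can be given a label $j>n$ with $\beta_j=b_{c,r}$. Under this labelling, $W_t=\prod_{s\le t}w_s$ are causal weights.

Only grid sequences within distance $r$ of $z^{\le T}$ contribute to $Q^W_T(z^{\le T}\mid a^{<T})$. Therefore
$$Q_T^W\le\prod_{t\le T}\Big(32\,R_t(z^t\mid z^{<t},a^{<t})\sum_{c\in r\mathbb Z^d}r^db_{c,r}(z^t)\Big)\le(32M)^TQ_T,$$
where $M=\big(\max_s\sum_{\nu\in\mathbb Z}\varphi(s-\nu)\big)^d$. ∎
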